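# Provable Universality of Nonlinear Multi-view CCA

Claude

*Autonomous unpublished manuscript*

## Abstract

We study nonlinear canonical correlation analysis (CCA) when each view is an unknown injective function of a linear mixture of shared latents plus Gaussian noise. Known guarantees of linear recovery require a Gaussian prior, or another law whose canonical functions are explicit. We remove this requirement in high dimension. For independent latents, the entire nonlinear canonical spectrum is within $O(\delta)$ of the Gaussian one, where $\delta$ is the largest column norm of the mixing matrices. Under the usual spectral gap, CCA recovers the linear signal subspace with the optimal error $O(\delta)$. These bounds cover all square-integrable encoders and involve no dimension. Under generic mixing, a qualitative version holds for dependent latents. Finally, we prove a four-moment theorem that is uniform in the number of views. It implies that generalized CCA on many partial views, followed by a rotation, recovers the individual non-Gaussian latents up to sign and permutation with vanishing error.

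## 1 Introduction

Many self-supervised methods learn by maximizing the correlation between whitened representations of several views. The main explanation of why they find linear latent structure is spectral. Under a Gaussian prior, the canonical functions are Hermite polynomials, and those of degree one are the most correlated. Han et al. (2026a,b) use this fact to prove identifiability for two-view and multi-view CCA, and Klindt et al. (2026) use it for joint-embedding architectures.

This explanation appears fragile. The non-Gaussian extension of Han et al. (2026b) assumes that the canonical coordinates form independent Lancaster pairs. As they note, whitening and rotation need not preserve this property. Klindt et al. prove that, in their model, exact linear recovery forces a Gaussian prior. Yet a Gaussian prior is rotation invariant, so its individual factors cannot be identified. Linear recovery and disentanglement thus seem to need incompatible assumptions.

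We show that partial views reconcile them. If no view carries much information about any single latent coordinate, each pair of views behaves as though the prior were Gaussian. The canonical correlations may still be large, and the view dimension may be a fixed fraction of the latent dimension. Many such views together determine the non-Gaussian latent vector, and generalized CCA returns it in linear coordinates.

Our results are the following.

- **Invariance.** For independent latents, the pairwise CCA operator is approximated in operator norm by its Gaussian counterpart, under a necessary condition on the marginals (Theorem 5.1). Generic mixing can replace independence (Theorem 5.2).
- **Subspace recovery.** Dimension-free recovery follows (Corollary 1). A converse shows that delocalized mixing is needed and that the rate is optimal (Theorem 5.3).
- **Unmixing.** For any number of views, the generalized CCA spectrum depends to leading order on four moments of the prior (Theorem 5.4). This gives recovery of the individual latents and a sharp kurtosis threshold (Corollaries 2 and 3).

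## 2 Related Work

**Identifiability from Multiple Views.** For general priors, shared content is identifiable up to an arbitrary invertible map (von Kügelgen et al., 2021; Lyu et al., 2022; Yao et al., 2024). Gresele et al. (2019) obtain componentwise identifiability by a contrastive method when the views corrupt each source separately. In linear models, generalized CCA computes a subspace intersection (Sørensen et al., 2021), and non-Gaussianity fixes the remaining rotation (Comon, 1994).

**Spectral Guarantees for Nonlinear CCA.** Our model, our pairwise objective and the dominance condition come from Han et al. (2026a,b), who build on Lancaster (1958). Nicollier et al. (2026) obtain exact recovery on latent geometries whose slowest eigenfunctions are linear. Klindt et al. (2026) mention the central limit theorem as an informal reason to expect Gaussian latents. Convergence in distribution does not justify that step, because an encoder can attain correlation near one on an arbitrarily rare event.

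**Gaussian Approximation.** Low-dimensional projections are often nearly Gaussian (Diaconis and Freedman, 1984; Klartag, 2007) and have nearly linear regressions (Hall and Li, 1993). For scalar i.i.d. sums, Dembo et al. (2001) compute the maximal correlation and Johnson (2004) proves convergence of the Poincaré constant. Mossel et al. (2010) compare the laws of multilinear polynomials with small influences. We borrow their multilinear substitution, but compare conditional expectation operators on all of $L^2$.

The proofs also use Stein's method (Nourdin and Peccati, 2012), Appell polynomials (Avram and Taqqu, 1987) and iterated covariance identities (Houdré and Pérez-Abreu, 1995). One collision estimate resembles that of Arkhipov and Kuperberg (2012).

## 3 Problem Formulation

**Multi-view Generative Process.** For $i\in[N]$ with $N\ge2$, let
$$x_i=g_i(s_i),\qquad s_i=A_ic+\epsilon_i .$$
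Here $c\in\mathbb R^n$ is centered with identity covariance, $A_i\in\mathbb R^{d_i\times n}$, and $g_i$ is an injective Borel map. The $\epsilon_i$ are standard Gaussian, independent of each other and of $c$. Non-Gaussian private variables can be included as coordinates of $c$ that enter only one view.

Write $a_{ik}$ for the $k$th column of $A_i$, and put $G_i=A_i^\top A_i$. Fix $L\ge1$ with $\|G_i\|\le L$ for all $i$, and set
$$\delta=\max_{i,k}|a_{ik}|,\qquad \Lambda=\Big\|\sum_iG_i\Big\| .$$
Thus $\delta^2$ is the largest signal-to-noise ratio of one coordinate in one view, and $\Lambda$ measures the signal in all views together.

**Latent Structure.** The maximal correlation $\rho(X,Y)$ is the supremum of the correlations between square-integrable functions of $X$ and of $Y$. Let $Z$ be an independent standard Gaussian variable.

**Definition 1 (Admissible Marginals).** A standardized variable $\xi$ is *$K$-admissible*, for $K\ge1$, if $\rho(\xi,\xi+KZ)^2\le1/2$.

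**Lemma 1 (Scope of Admissibility).** *A standardized $\xi$ is admissible for some $K$ if and only if $\rho(\xi,\xi+K_0Z)<1$ for some $K_0>0$. This holds for every sub-Gaussian law, every law with a Poincaré inequality, and the Poisson and negative binomial laws.*

In particular, all the marginal families considered by Han et al. are admissible. We use one of two assumptions.

**Assumption 1 (Independent Latents).** The coordinates of $c$ are independent and $K$-admissible, and $10K^2\delta^2\le1$.

**Assumption 2 (Dependent Latents).** We have $c=\Phi(z)$, where $z$ is standard Gaussian of any dimension and $\Phi$ is $K$-Lipschitz. Moreover $A_i=\bar A_iO$, where $O$ consists of $r\ge1$ rows of a Haar orthogonal $n\times n$ matrix.

Assumption 2 covers structural causal models with Gaussian exogenous variables and a Lipschitz solution map. It also covers strongly log-concave priors (Caffarelli, 2000).

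**Learning Objective.** We ask whether population maximizers of CCA are nearly linear in the sources. The error is measured by the principal angles $\Theta$ in $L^2$ between the span of the learned features and a space of linear functions.

## 4 Preliminaries

**Notations.** We write $|\cdot|$ for Euclidean norms of vectors and tensors, and $\|\cdot\|$ for $L^2$ and operator norms. Singular values are $\sigma_m(X)=\inf_{\operatorname{rank}F<m}\|X-F\|$. Unless stated otherwise, $C$ depends only on $K$ and $L$.

### 4.1 Nonlinear Multi-view CCA

Since $g_i$ is injective, an encoder of $x_i$ is an arbitrary square-integrable function $h_i(s_i)$. It is *whitened of width $p$* if it is centered with covariance $I_p$. We consider
$$J_{\rm pair}=\sum_{i<j}\big\|\operatorname{Cov}(h_i(s_i),h_j(s_j))\big\|_*,\qquad J_{\rm max}=\sum_i\mathbb E\big|\mathbb E[y\mid x_i]\big|^2 ,$$
where $\|\cdot\|_*$ is the nuclear norm.

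The first objective is that of Han et al. (2026b), maximized over whitened encoders. The second is MAXVAR (Kettenring, 1971), used in deep generalized CCA (Benton et al., 2019). It is maximized over a whitened function $y$ of all views, with encoders $\mathbb E[y\mid x_i]$.

Let $\mathcal H_i$ be the space of centered functions in $L^2(s_i)$, and let $\mathcal L_i\subset\mathcal H_i$ consist of the linear ones. Put $\Pi_i=\mathbb E[\,\cdot\mid s_i]$, and let $T_i:\mathcal H_i\to L^2(c)$ be conditional expectation given $c$. Define
$$\mathcal C_{ij}=T_i^*T_j,\qquad \mathcal M=\sum_iT_iT_i^* .$$
For $i\ne j$ we have $\langle f,\mathcal C_{ij}f'\rangle=\mathbb E[f(s_i)f'(s_j)]$. The singular values of $\mathcal C_{ij}$ are therefore the nonlinear canonical correlations. For every prior, the block of $\mathcal C_{ij}$ from $\mathcal L_j$ to $\mathcal L_i$ is
$$R_{ij}=\Sigma_i^{-1/2}A_iA_j^\top\Sigma_j^{-1/2},\qquad\Sigma_i=I+A_iA_i^\top .$$
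Its singular values are $t_{ij,1}\ge t_{ij,2}\ge\cdots$, padded with zeros.

### 4.2 The Gaussian Reference Model

A superscript $\gamma$ denotes the model in which $c$ is replaced by a standard Gaussian $z\in\mathbb R^n$. For a matrix $S$, let $\Gamma(S)$ act as $S^{\otimes m}$ on the symmetric tensor of Hermite coefficients of degree $m$. On centered functions, Mehler's formula reads
$$\mathcal C_{ij}^\gamma=\Gamma(R_{ij}),\qquad \mathcal M^\gamma=\sum_i\Gamma(B_i),\qquad B_i=G_i(I+G_i)^{-1}.$$
So $\mathcal C^\gamma_{ij}$ preserves degree, and its nonlinear block has norm $t_{ij,1}^2$.

For independent latents, we define two maps from $L^2(z)$ to $L^2(c)$.

- $W$ sends $\prod_{k\in S}z_k$ to $\prod_{k\in S}c_k$ for each $S\subseteq[n]$, and sends all other Hermite monomials to zero. It is a partial isometry. We extend it by the identity on the noise variables.
- $V$ agrees with $W$ on Hermite monomials, except that it sends $z_k^2-1$ to $c_k^2-1$.

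**Definition 2 (Approximately Gaussian Pairs).** A pair $i\neq j$ is *$\eta$-Gaussian* if both of the following hold.

1. $\sup_m|\sigma_m(\mathcal C_{ij})-\sigma_m(\mathcal C^\gamma_{ij})|\le\eta$.
2. In the decompositions $\mathcal H=\mathcal L\oplus\mathcal L^\perp$, the off-diagonal blocks of $\mathcal C_{ij}$ have norm at most $\eta$, and its nonlinear block has norm at most $t_{ij,1}^2+\eta$.

## 5 Theory

### 5.1 Invariance of the Canonical Spectrum

The main estimate concerns one view. It says that any posterior mean can be approximated by moving to the Gaussian model, conditioning there, and substituting back.

**Lemma 2 (Transfer of Conditional Expectations).** *Let $Q$ project onto functions of Hermite degree at most two in $\epsilon_i$, with arbitrary dependence on the latents. Under Assumption 1,*
$$\|(\Pi_i-W\Pi_i^\gamma W^*)Q\|\le C\delta .$$

**Theorem 5.1 (Invariance for Independent Latents).** *Under Assumption 1, every pair satisfies $\|\mathcal C_{ij}-W\mathcal C_{ij}^\gamma W^*\|\le C\delta$ and is $C\delta$-Gaussian.*

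**Remark 1 (Necessity of admissibility).** Suppose that $\xi$ is not admissible, and take $c=\xi$ and $A_1=A_2=\delta$. By Lemma 1, the top canonical correlation is $1$ for every $\delta>0$. Its Gaussian value is $\delta^2/(1+\delta^2)$. Hence the theorem holds for no larger class of marginals.

**Theorem 5.2 (Invariance for Dependent Latents).** *For all $\eta>0$, $K$ and $L$ there is $\alpha>0$ with the following property. Under Assumption 2 with $r\le\alpha n$, with probability at least $1-e^{-\alpha n}$ over $O$, every pair is $\eta$-Gaussian, simultaneously for all choices of $\bar A_i$ with $\|\bar A_i\|^2\le L$.*

### 5.2 Subspace Identifiability

Either theorem transfers the Gaussian recovery guarantee to the true prior.

**Corollary 1 (Dimension-Free Subspace Recovery).** *Suppose that all pairs are $\eta$-Gaussian, with $\eta>0$. Consider $J_{\rm pair}$ at width $p$.*

1. *Let $N=2$ and $\Delta:=t_{12,p}-\max(t_{12,p+1},t_{12,1}^2)\ge4\eta$. Maximizers exist. In both views they satisfy $\|\sin\Theta\|\le2\eta/\Delta$, relative to the span of the $p$ leading linear canonical variates.*
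2. *Let $N\ge2$, $d_i=p$ for all $i$, and $\Delta:=\min_{i<j}(t_{ij,p}-t_{ij,1}^2)\ge4\eta$. Any whitened encoders that score at least as well as the linear ones satisfy*
$$\frac1{Np}\sum_i\|\sin\Theta(\operatorname{span}h_i,\mathcal L_i)\|_F^2\le\frac{16\eta^2}{\Delta^2}.$$

**Theorem 5.3 (Necessity of Delocalization).** *Let $N=2$ and $A_1=A_2=A\in\mathbb R^{p\times n}$. Let the coordinates of $c$ be i.i.d. copies of an admissible non-Gaussian $\xi$. There are $c_0>0$ and an integer $j$, depending only on $\xi$ and $L$, such that every maximizer of $J_{\rm pair}$ at width $p$ satisfies*
$$\|\sin\Theta(\operatorname{span}h_1,\mathcal L_1)\|\ge c_0\delta^j .$$
*If $\mathbb E\xi^3\ne0$ and $A=n^{-1/2}(1,\dots,1)$, the lower bound improves to $c_0\delta$.*

**Remark 2 (An exact criterion).** In this setting, keep $\Delta$ bounded below. Then the largest principal angle tends to zero if and only if $\delta\to0$, however the dimensions grow. Since $\delta^2\ge\Delta p/n$, uniform coordinates also show that $r/n$ must be small in Theorem 5.2.

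### 5.3 Unmixing from Many Views

One coordinate of $c$ has total signal-to-noise ratio at most $N\delta^2$. Recovering $c$ with small $\delta$ therefore takes many views. Summing Lemma 2 over views gives an error $CN\delta$, which can far exceed the signal $\Lambda$. The next theorem has the correct scale.

**Theorem 5.4 (Four-Moment Theorem).** *Under Assumption 1, for every $N$,*
$$\|\mathcal M-V\mathcal M^\gamma V^*\|\le C\delta\Lambda .$$

The nonzero spectrum of $V\mathcal M^\gamma V^*$ depends on the prior only through $V^*V$, hence only through moments of order at most four. Put $\varepsilon=\delta+\Lambda^{-1/2}$ and $\kappa_k=\mathbb Ec_k^4-3$.

**Corollary 2 (Recovery of the Individual Latents).** *Suppose that Assumption 1 holds and that*
$$\lambda_{\min}\Big(\sum_iB_i\Big)-\Big\|\sum_iB_i\otimes B_i\Big\|\ge\Delta\Lambda>0 .$$
*Put $\varepsilon_0=C\varepsilon/\Delta$, with $C$ sufficiently large, and suppose that $\varepsilon_0<1$. Then $J_{\rm max}$ has maximizers at width $n$, and each maximizer $y$ satisfies*
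$$\min_{U\in O(n)}\frac1n\mathbb E|y-Uc|^2\le\varepsilon_0^2 .$$
*Suppose also that $|\kappa_k|\ge\kappa_0>0$ for all $k$. Let $\hat U$ maximize $\sum_k\big|\mathbb E\min\{(Uy)_k^4,\varepsilon_0^{-1/2}\}-3\big|$ over $U\in O(n)$. Then some signed permutation matrix $S$ satisfies*
$$\frac1n\mathbb E|\hat Uy-Sc|^2\le C\sqrt{\varepsilon_0}/\kappa_0 .$$

Call a design *balanced* if $A_i=\sigma O_i$, where each $O_i$ has orthonormal rows and $\sum_iO_i^\top O_i=\ell I$. Put $t=\sigma^2/(1+\sigma^2)$. Then $\sum_iB_i=t\ell I$ and $\|\sum_iB_i\otimes B_i\|\le t^2\ell$. So the gap condition holds with $\Delta=(1+\sigma^2)^{-2}$, without any pairwise dominance assumption.

Corollary 2 controls the average direction. The worst direction has a phase transition.

**Corollary 3 (Sharp Kurtosis Threshold).** *Under Assumption 1, take a balanced design and i.i.d. coordinates with zero third moment and excess kurtosis $\kappa$. Let $\theta$ be the largest principal angle between $\operatorname{span}c$ and the span of a maximizer of $J_{\rm max}$ at width $n$. Then*
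$$\sin\theta\le C\varepsilon\quad\text{if }\sigma^2\kappa<2,\qquad\qquad\cos\theta\le C\varepsilon\quad\text{if }\sigma^2\kappa>2,$$
*where $C$ depends only on $K$, $\sigma$ and $\kappa$.*

Above the threshold, the feature $|c|^2$ outranks every linear feature. The proofs are in the supplementary material.

## 6 Examples

We illustrate the results analytically and report no numerical experiments.

**A Dimension-Free Number of Views.** Let $\ell\le n$ be powers of two. Take $\ell$ normalized Hadamard matrices and split the rows of each into $\ell$ equal blocks. This gives a balanced design with $N=\ell^2$, $\delta^2=\sigma^2/\ell$ and $\Lambda=\sigma^2\ell$. The first error in Corollary 2 is $O(N^{-1/2})$, uniformly in $n$. As $N$ grows, uniform and symmetric binary latents are recovered in every direction at any fixed $\sigma$. Laplace latents have $\kappa=3$, so their threshold is $\sigma^2=2/3$.

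**Views Far from Gaussian.** Take i.i.d. admissible non-Gaussian latents and $A_1=I_p\otimes m^{-1/2}(1,\dots,1)$, where the row has fixed large length $m$. As $p\to\infty$, the total variation distance between $s_1$ and $s_1^\gamma$ tends to one. Theorem 5.1 still gives error $C/\sqrt m$ against any second view with the same norm and column bounds.

**Exponential Moments Are Not Enough.** Give the points $\pm2^j$, $j\ge1$, masses proportional to $e^{-2^j}$. At any fixed noise level, thresholding the noisy observation detects $\{\xi\ge2^j\}$ with error probability $e^{-\Omega(4^j)}$. This is negligible relative to the probability of the event. The maximal correlation is therefore one, and the standardized law is not admissible.

## 7 Discussion and Conclusion

The Gaussian theory of nonlinear CCA describes a broad class of high-dimensional priors whenever each view is sufficiently partial. Additional views then recover the shared vector itself, and its non-Gaussianity determines the individual factors.

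Our results concern population optima with Gaussian additive noise. Recovery is approximate, which Theorem 5.3 shows to be unavoidable. The constants are not optimized, so the bounds do not explain experiments in small dimension. For dependent latents we have neither a sharp rate nor a many-view theorem. The regime in which $\delta$ stays large also remains open.

# Supplementary Material

## A Overview of the Supplementary Material

Section B lists standard tools. Section C converts admissibility into derivative estimates, and Section D uses them to prove Lemma 2. Sections E and F prove the invariance theorems, Section G treats subspace recovery, and Sections H and I treat many views.

## B Auxiliary Tools from Prior Works

**Gaussian calculus** (Janson, 1997; Nourdin and Peccati, 2012). Let $\zeta$ be standard Gaussian. Then $\Gamma(SS')=\Gamma(S)\Gamma(S')$, and $\Gamma(P)=\mathbb E[\,\cdot\mid P\zeta]$ for an orthogonal projection $P$. A function $Y$ of pure Hermite degree $m$ satisfies $\|\nabla Y\|^2=m\|Y\|^2$.

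Let $\mathbb E_t$ refer to two copies $\zeta,\zeta'$ with correlation $t\in[0,1]$. For $F$ in the Gaussian Sobolev space $H^1$, the function $\mathbb E_t\langle F(\zeta),F(\zeta')\rangle$ is nonnegative and $C^1$, with
$$\tfrac d{dt}\mathbb E_t\langle F(\zeta),F(\zeta')\rangle=\mathbb E_t\langle\nabla F(\zeta),\nabla F(\zeta')\rangle.\tag{1}$$

For $f\in L^2(Ac+\epsilon)$, put $u(y)=\mathbb Ef(y+\epsilon)$. For almost every $c$, the function $f(Ac+\cdot)$ is Gaussian square-integrable. Hence $u$ is entire, and the Hermite coefficients of $f(Ac+\cdot)$ are $\nabla^mu(Ac)$. Parseval's identity gives
$$\|f\|^2=\sum_{m\ge0}e_m,\qquad e_m=\tfrac1{m!}\mathbb E|\nabla^mu(Ac)|^2.\tag{2}$$

**Concentration.** A centered 1-Lipschitz function is sub-Gaussian at scale $O(1)$ under the Gaussian measure, and at scale $O(n^{-1/2})$ under Haar measure on $SO(n)$ (Meckes, 2019). The logarithmic Sobolev inequality (Gross, 1975) and the variational formula for entropy give, for $h=h(\zeta)\in H^1$ and any random variable $X\ge0$,
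$$\mathbb E[h^2X]\le2\mathbb E|\nabla h|^2+\mathbb E[h^2]\log\mathbb Ee^X.\tag{3}$$

**Product spaces.** Let $\mathbb E_k$ integrate out the $k$th independent coordinate. The operator $\mathcal N=\sum_k(1-\mathbb E_k)$ satisfies $\mathcal N\succeq1$ on centered functions (Efron and Stein, 1981).

**Perturbation.** If $\sigma_p(X)-\sigma_{p+1}(X')\ge g>0$, the leading $p$ singular subspaces of $X$ and $X'$ satisfy $\|\sin\Theta\|\le\|X-X'\|/g$ (Wedin, 1972).

We also use an elementary trace bound. Let $X=X_1\oplus X_2$, with $X_1\succeq\tau+g$ on a $p$-dimensional space $\mathcal L$ and $X_2\preceq\tau$. Every rank-$p$ orthogonal projection $P$ satisfies
$$\operatorname{tr}XP\le\operatorname{tr}X_1-g\|\sin\Theta(\operatorname{ran}P,\mathcal L)\|_F^2.\tag{4}$$
Indeed, the diagonal blocks of $P$ obey $\operatorname{tr}(I-P_{11})=\operatorname{tr}P_{22}=\|\sin\Theta\|_F^2$.

## C Proof of Lemma 1 and Derivative Estimates

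**Lemma 3.** *A standardized $\xi$ is $K$-admissible if and only if every entire $U$ satisfies*
$$\operatorname{Var}U(\xi)\le\sum_{l\ge1}\frac{K^{2l}}{l!}\mathbb E|U^{(l)}(\xi)|^2.\tag{5}$$
*In particular, $U(\xi)\in L^2$ whenever the series is finite.*

*Proof.* Admissibility says that $\operatorname{Var}\mathbb E[v\mid\xi]\le\mathbb E\operatorname{Var}(v\mid\xi)$ for all $v\in L^2(\xi+KZ)$. By (2), this is (5) for $U(x)=\mathbb Ev(x+KZ)$. So (5) implies admissibility.

Conversely, let $\xi$ be admissible and let the series be finite. For almost every value $x$ of $\xi$, the numbers $K^lU^{(l)}(x)$ are the Hermite coefficients of some $v_x\in L^2(N(x,K^2))$. By Taylor's formula, the Gaussian convolution of $v_x$ is $U$. Uniqueness of Laplace transforms shows that $v_x=v$ does not depend on $x$.

The series equals $\mathbb E\operatorname{Var}(v\mid\xi)$. Truncating $v$ does not increase this quantity, so admissibility bounds the variances of all truncations uniformly. Fatou's lemma, applied to the difference of two independent copies, gives $v\in L^2$. Now (5) follows. ∎

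*Proof of Lemma 1.* One direction of the equivalence is immediate. If $\rho(\xi,\xi+K_0Z)<1$, then (5) holds at level $K_0$, up to a factor $M\ge1$, for convolutions of functions in $L^2(\xi+K_0Z)$. These include the convolutions at every higher level. Thus $K^2=\max(1,MK_0^2)$ is admissible.

A Poincaré inequality gives (5) directly. For the other examples, Taylor's formula and Cauchy–Schwarz give
$$|U(x+h)-U(x)|^2\le(e^{h^2/K^2}-1)S(x),\qquad S(x)=\sum_{l\ge1}\frac{K^{2l}}{l!}|U^{(l)}(x)|^2 .$$
If $\xi$ is sub-Gaussian, use $\mathbb P(|\xi|\le2)\ge3/4$ to choose $|x|\le2$ with $S(x)\le\frac43\mathbb ES(\xi)$. Take $h=\xi-x$ and $K$ large.

Poisson and negative binomial laws have bounded ratios $\mathbb P(X>j)/\mathbb P(X=j)$. They therefore satisfy $\operatorname{Var}U(\xi)\le M\,\mathbb E|U(\xi+h)-U(\xi)|^2$ for some $M$, where $h$ is the lattice step (Bobkov and Götze, 1999). Again take $K$ large. ∎

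Put $b=2K^2$. The Appell polynomials of $\xi$ are defined by $\psi_0=1$ and, for $j\ge1$, by $\psi_j'=j\psi_{j-1}$ and $\mathbb E\psi_j(\xi)=0$. Thus $\psi_1=x$ and $\psi_2=x^2-1$. For a Gaussian variable they are the Hermite polynomials. Induction using (5) shows that all moments exist and that
$$\frac{\|\psi_j\|^2}{j!^2}\le\sum_{l=1}^j\frac{K^{2l}}{l!}b^{j-l}\le b^j\qquad(j\ge1).\tag{6}$$

Let $U$ be a vector-valued entire function on $\mathbb R^n$, with $U$ and all its derivatives in $L^2(c)$. Define
$$\operatorname{Rem}_{j,k}U=U-\sum_{l<j}\frac{\psi_l(c_k)}{l!}\mathbb E_k\partial_k^lU,\qquad\mathcal E_j(U)=\sum_k\sum_{l\ge j}\frac{b^l}{l!}\|\partial_k^lU\|^2 .$$

**Lemma 4.** *Under Assumption 1, $\sum_k\|\partial_k^q\operatorname{Rem}_{j,k}U\|^2\le C\mathcal E_j(U)$ for $0\le q<j\le3$. In particular, $\operatorname{Var}U\le C\mathcal E_1(U)$.*

*Proof.* The derivatives of the remainder in $c_k$ of order below $j$ have zero $\mathbb E_k$-mean. Those of higher order equal the derivatives of $U$. Apply (5) in $c_k$ and use downward induction on $q$, noting that $K^{2(l-q)}/(l-q)!\le2b^l/l!$. The last claim follows from $\mathcal N\succeq1$. ∎

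Finally, the vectors $(a_{ik}^{\otimes l})_k$ have Gram matrix $G_i^{\circ l}$, the entrywise power. For $l\ge2$, its $k$th absolute row sum is at most $\delta^{2l-4}(G_i^2)_{kk}\le\delta^{2l-4}L(G_i)_{kk}$. Hence
$$\|G_i^{\circ l}\|\le L\delta^{2l-2},\qquad\Big\|\sum_iG_i^{\circ l}\Big\|\le L\Lambda\delta^{2l-4}\qquad(l\ge2).\tag{7}$$

## D Proof of Lemma 2

We drop the view index. Let $P$ project $\mathbb R^{n+d}$ onto the row space of $[A,\ I]$, so that $\Pi^\gamma=\Gamma(P)$. With $X=[I,\ -A^\top]$ we have $P^\perp=X^\top(I+G)^{-1}X$. Put $D=X\nabla$. Its components $D_k=\partial_{z_k}-a_k\cdot\nabla_\epsilon$ annihilate functions of $s^\gamma$.

**Step 1: Functions of $s$ nearly satisfy the Gaussian constraints.** Let $f\in L^2(s)$ and $U_q(c)=(\nabla^qu)(Ac)$. By (7), $\sum_k|\partial_k^lU_q|^2\le L\delta^{2l-2}|U_{q+l}|^2$ for $l\ge2$. Since $b\delta^2\le1/5$, we also have $(b\delta^2)^l\le25b^2\delta^45^{-l}$. The binomial theorem and (2) give
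$$\sum_q\frac{(4/5)^q}{q!}\mathcal E_2(U_q)\le25Lb^2\delta^2\sum_{q,l\ge0}\binom{q+l}l\Big(\frac45\Big)^q\Big(\frac15\Big)^le_{q+l}=25Lb^2\delta^2\|f\|^2.\tag{8}$$

The projection $WW^*$ is the product of the commuting projections onto functions affine in $c_k$. So $\|(1-WW^*)U_q\|^2\le\sum_k\|\operatorname{Rem}_{2,k}U_q\|^2$. Lemma 4 and (8) yield
$$\|Q(1-WW^*)\Pi\|\le C\delta.\tag{9}$$

Apply $D_k$ termwise to the Hermite series of $W^*f$. Its coefficient of degree $q$ in $\epsilon$ is
$$\partial_{z_k}W^*U_q-W^*\partial_kU_q=W^*\mathbb E_k[c_k\operatorname{Rem}_{2,k}U_q]-z_kW^*\mathbb E_k[c_k\,\partial_k\operatorname{Rem}_{2,k}U_q].$$
Let $S_+=I_n\oplus\sqrt{5/4}\,I_d$. Lemma 4 and (8) give
$$\|\Gamma(S_+^{-1})DW^*f\|\le C\delta\|f\|.\tag{10}$$

**Step 2: A weighted Stein equation.** Put $S_-=I_n\oplus\sqrt{1/3}\,I_d$, $P_\theta=P+\theta P^\perp$ and $\varrho=1/(6+6L)$. We claim that
$$\|S_+P_\theta S_-\|^2\le1-\varrho(1-\theta),\qquad0\le\theta\le1.\tag{11}$$

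Take a unit vector $(v,e)\in\mathbb R^n\times\mathbb R^d$, and put $w=S_-(v,e)$ and $w'=P^\perp w$. Then $|P_\theta w|^2=|w|^2-(1-\theta^2)|w'|^2$. The last $d$ coordinates of $P_\theta w$ have squared norm at most $\frac23|e|^2+2(1-\theta)^2|w'|^2$. Therefore
$$|S_+P_\theta w|^2\le1-\tfrac12(1-\theta)(|e|^2+|w'|^2).$$
Also $|v|^2/(1+L)\le|P^\perp(v,0)|^2\le\frac43(|e|^2+|w'|^2)$. Thus $|e|^2+|w'|^2\ge1/(3+3L)$, which proves (11).

Let $Y=QY$ be a polynomial in $(z,\epsilon)$, with components $Y_m$ of Hermite degree $m$. Differentiating $P_\theta^{\otimes m}$ gives $\frac d{d\theta}\Gamma(P_\theta)Y=\nabla^*P^\perp\Gamma(P_\theta)\nabla Y$. Here $\nabla^*$ is the Gaussian adjoint, and $\Gamma$ acts on each component of a vector field. Hence
$$(1-\Pi^\gamma)Y=D^*F,\qquad F=(I+G)^{-1}X\int_0^1\Gamma(P_\theta)\nabla Y\,d\theta .$$

We have $\|(I+G)^{-1}X\|\le1$. Since the degree in $\epsilon$ is at most two, $\|\Gamma(S_-^{-1})\nabla Y_m\|\le3\sqrt m\|Y_m\|$. By (11), the component of $\Gamma(S_+)F$ of degree $m-1$ has norm at most
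$$3\sqrt m\,\|Y_m\|\int_0^1\big(1-\varrho(1-\theta)\big)^{(m-1)/2}d\theta\le\frac{6\sqrt m}{\varrho(m+1)}\|Y_m\|\le\frac3\varrho\|Y_m\| .$$
These components are orthogonal, so $\|\Gamma(S_+)F\|\le C\|Y\|$.

Since $F$ is a polynomial, $\langle W^*f,D^*F\rangle=\langle DW^*f,F\rangle$ termwise. By (10), this is at most $C\delta\|f\|\|Y\|$. Density of polynomials gives
$$\|\Pi W(1-\Pi^\gamma)Q\|\le C\delta.\tag{12}$$

**Step 3: Functions of $s^\gamma$ transfer nearly to functions of $s$.** Let $H=\sum_{|\nu|=m}p_\nu He_\nu(z,\epsilon)$ be a function of $s^\gamma$ with $\|H\|^2=\sum_\nu p_\nu^2\nu!=1$. We show that
$$\operatorname{dist}(WH,L^2(s))\le2bm^2\delta.\tag{13}$$
We may assume that $m\ge1$ and $bm^2\delta\le1$.

Put $\tilde H=\sum_\nu p_\nu\psi_\nu(c,\epsilon)$, where $\psi_\nu$ is the product of the Appell polynomials of the coordinates. The polynomial $\sum_\nu p_\nu x^\nu$ is invariant under translations by $\ker[A,\ I]$. The map $x^\nu\mapsto\psi_\nu(x)$ inverts $p\mapsto\mathbb Ep(\cdot+(c,\epsilon))$ on polynomials, so it commutes with translations. Hence $\tilde H\in L^2(s)$.

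Let $e(\nu)=\sum_{k\le n}(\nu_k-1)_+$. The difference $\tilde H-WH$ consists of the terms with $e(\nu)\ge1$. Group them by the support of $\nu$ in $[n]$ and by the noise part of $\nu$. Distinct groups are orthogonal. Within a group, $e(\nu)=e$ is constant and there are at most $m^e$ terms. By (6), $\|\psi_\nu\|^2\le\nu!\,(b^2m)^e$. With $\lambda=b^2m^2$, Cauchy–Schwarz gives
$$\|\tilde H-WH\|^2\le\sum_{e(\nu)\ge1}\lambda^{e(\nu)}p_\nu^2\nu!\le2\Big(\sum_\nu\lambda^{e(\nu)}p_\nu^2\nu!-1\Big).$$

Let $w$ be the symmetric coefficient tensor of $H$. Draw $(k_1,\dots,k_m)$ with probability proportional to $w_{k_1\cdots k_m}^2$. Its vector of occupation numbers has law $p_\nu^2\nu!$, and $e(\nu)$ counts the draws that repeat an earlier index in $[n]$.

Every fiber of $w$ lies in $\operatorname{ran}P$. Given all other draws, a fixed $k\le n$ therefore has conditional probability at most $P_{kk}\le\delta^2$. So each draw, given the earlier ones, is a repeat with probability at most $m\delta^2$. It follows that $\mathbb E\lambda^{e(\nu)}\le(1+\lambda m\delta^2)^m\le1+2b^2m^4\delta^2$, which proves (13).

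If $Y=QY$, then (11) at $\theta=0$ gives $\|\Pi^\gamma Y_m\|\le3(1-\varrho)^{m/2}\|Y_m\|$. Summing (13) over $m$ yields
$$\|(1-\Pi)W\Pi^\gamma Q\|\le C\delta.\tag{14}$$

**Step 4: Conclusion.** The operators $W$ and $W^*$ commute with $Q$. Apply the adjoint of (9), then (12), then (14). Each costs $C\delta$ in norm:
$$\Pi Q\approx\Pi WW^*Q\approx\Pi W\Pi^\gamma W^*Q\approx W\Pi^\gamma W^*Q.\qquad∎$$

## E Proof of Theorem 5.1

Extend all operators by zero to the ambient spaces, and let $\approx$ mean equality up to $C\delta$ in norm. On centered functions of $c$ we have $T_i^*=\Pi_i$. So Lemma 2 gives $T_i\approx WT_i^\gamma W^*$.

The Gaussian prior also satisfies Assumption 1, and its substitution map is the projection $\pi=W^*W$. Hence $T_i^\gamma\approx\pi T_i^\gamma\pi$. It follows that
$$\mathcal C_{ij}\approx WT_i^{\gamma*}\pi T_j^\gamma W^*\approx W\mathcal C_{ij}^\gamma W^*,\qquad\mathcal C_{ij}^\gamma\approx\pi\mathcal C_{ij}^\gamma\pi .$$
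The two right-hand sides have the same singular values. This proves the first condition of Definition 2.

The maps $W$ and $W^*$ exchange $w\cdot s_i^\gamma$ and $w\cdot s_i$. Thus the contraction $W^*$ sends $\mathcal L_i$ to $\mathcal L_i^\gamma$, and $\mathcal L_i^\perp$ into $(\mathcal L_i^\gamma)^\perp$. The second condition follows from the block structure of $\mathcal C^\gamma_{ij}$. ∎

## F Proof of Theorem 5.2

Put $y=O\Phi(z)$. A prime denotes evaluation at a $t$-correlated copy $z'$, and $D\Phi$ is the Jacobian. Define
$$\Xi=D\Phi(z)D\Phi(z')^\top,\quad\omega=\tfrac1n\operatorname{tr}\Xi,\quad\Upsilon=\|O\Xi O^\top-\omega I_r\|,\quad\Omega=\tfrac1n\langle\Phi,\Phi'\rangle .$$
The function $q(t)=\mathbb E_t\Omega$ is nondecreasing, with $q(0)=0$ and $q(1)=1$.

**Step 1: Concentration.** Fix $z,z'$ and unit vectors $a,a'\in\mathbb R^r$. As a function of $O$, the quantity $a^\top O\Xi O^\top a'$ is $2K^2$-Lipschitz with mean $\omega\,a\cdot a'$. Concentration on $SO(n)$ and a $1/4$-net give $\mathbb E_Oe^{n\Upsilon^2/C}\le e^{Cr}$. By Fubini and Markov, with probability at least $1-e^{-\alpha n}$,
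$$\int_0^1\mathbb E_te^{n\Upsilon^2/C}dt\le e^{C\alpha n}.$$
Fix such an $O$. This event does not involve the $\bar A_i$.

The norms $|\Phi\pm\Phi'|$ are $2K$-Lipschitz functions of a standard Gaussian vector, with second moments at most $4n$. By polarization, $\sqrt n(\Omega-q)$ has sub-exponential norm at most $C$. The same is true of $|\Phi|^2/n$. Let $h\in H^1$ be a function of $z$ or of $z'$. Then (3), Jensen's inequality and $\alpha n\ge1$ give
$$\frac1\alpha\int_0^1\mathbb E_t[h^2\Upsilon^2]\,dt,\quad\sqrt n\,\mathbb E_t[h^2|\Omega-q|],\quad\frac1n\mathbb E_t[h^2|\Phi|^2]\quad\le\quad C\|h\|_{H^1}^2.\tag{15}$$

**Step 2: An approximate covariance identity.** For a smooth tensor-valued $v$ on $\mathbb R^r$, put
$$\|v\|_{(j)}^2=\sum_{l\le j}\mathbb E|\nabla^lv(y)|^2,\qquad\varphi_m(t)=\mathbb E_t\langle\nabla^mv(y),\nabla^mv(y')\rangle\ge0 .$$
Assume that these norms are finite. We claim that
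$$\varphi_0(t)=|\mathbb Ev(y)|^2+\int_0^t\varphi_1\,dq+O\big(\sqrt\alpha\,\|v\|_{(3)}^2\big).\tag{16}$$
In this step, $\approx$ allows an error of this size. Let $U=\nabla v(y)$. By (1), the chain rule and the first bound in (15),
$$\varphi_0(t)-\varphi_0(0)\approx\int_0^t\mathbb E_s[\omega\langle U,U'\rangle]\,ds .$$

Next apply (1) to $U\otimes\Phi/\sqrt n$, which lies in $H^1$ by (15):
$$\tfrac d{dt}\mathbb E_t[\Omega\langle U,U'\rangle]=\mathbb E_t[\omega\langle U,U'\rangle]+\mathbb E_t[\Omega\langle\nabla_zU,(\nabla_zU)'\rangle]+\text{cross terms}.$$
The cross terms are bounded by $\frac{2K}n\mathbb E_t[|\nabla_zU|\,|U'|\,|\Phi|]\le Cn^{-1/2}\|v\|_{(3)}^2$.

The second bound in (15), with $h=|U|$ and $h=|\nabla^2v(y)|$, lets us replace $\Omega$ by $q$ after integration. Using (1) once more,
$$q(t)\varphi_1(t)\approx\int_0^t\mathbb E_s[\omega\langle U,U'\rangle]\,ds+\int_0^tq\,d\varphi_1 .$$
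Integration by parts proves (16).

**Step 3: An approximate Parseval identity.** Apply (16) successively to $v,\nabla v,\dots,\nabla^Mv$. This gives
$$\mathbb E|v(y)|^2=\sum_{m\le M}\frac{|\mathbb E\nabla^mv(y)|^2}{m!}+\mathcal R+O\big(\sqrt\alpha\,\|v\|^2_{(M+3)}\big),\qquad\mathcal R=\int_0^1\frac{(1-q)^M}{M!}\varphi_{M+1}\,dq.\tag{17}$$
We have $\mathcal R\ge0$, and $\mathcal R=0$ for polynomials of degree at most $M$. For $M\ge1$, the same identity for $\nabla v$ at order $M-1$ shows that $\mathcal R\le\mathbb E|\nabla v(y)|^2/M$, up to the same error.

**Step 4: Comparison of operators.** Fix $M\ge1$. Let $o(1)$ denote terms that vanish as $\alpha\to0$, uniformly for given $K,L,M$. For $f\in\mathcal H_i$, define the tuple of symmetric tensors
$$\Psi_if=\Big(m!^{-1/2}(\Sigma_i^{1/2})^{\otimes m}\,\mathbb E\nabla^mu(A_ic)\Big)_{1\le m\le M}.$$
Put $v_k=(\nabla^ku)(\bar A_i\,\cdot)$. By (2), $\|v_k\|_{(M+3)}$ is bounded by a constant depending on $L,M$ times $\|f\|$, for $k\le M$. Expanding $(I+\bar A_i\bar A_i^\top)^{\otimes m}$ and applying (17) at order $M-k$ gives
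$$|\Psi_if|^2=\sum_{k+l\le M}\frac{|\mathbb E\nabla^lv_k(y)|^2}{k!\,l!}\le(1+o(1))\|f\|^2 .$$
For centered polynomials of degree at most $M$, equality holds up to $o(1)\|f\|^2$. By counting dimensions, $\Psi_i$ has a right inverse of norm at most $1+o(1)$.

Now polarize (17) using $v=u_i(\bar A_i\,\cdot)\pm u_j(\bar A_j\,\cdot)$, where $u_i,u_j$ come from unit functions. Then $\mathbb E|\nabla v|^2\le4L$, so
$$\|\mathcal C_{ij}-\Psi_i^*\Gamma_M\Psi_j\|\le L/M+o(1),\qquad\Gamma_M=\bigoplus_{m=1}^MR_{ij}^{\otimes m}.$$
The singular values of $\Psi_i^*\Gamma_M\Psi_j$ are within $o(1)$ of those of $\Gamma_M$. These are within $(L/(1+L))^{M+1}$ of those of $\mathcal C^\gamma_{ij}$.

Finally, $\Psi_i$ maps $\mathcal L_i$ isometrically onto degree one. Let $f\perp\mathcal L_i$ be a unit function, and let $w$ be the degree-one part of $\Psi_if$. Choose a unit $f_0\in\mathcal L_i$ with $\langle\Psi_if_0,w\rangle=|w|$. Testing $\Psi_i$ on $f_0+|w|f$ gives $1+|w|^2\le\|\Psi_i\|^2$, so $|w|=o(1)$. Both conditions of Definition 2 follow by choosing $M$ large and then $\alpha$ small. ∎

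## G Proofs of Corollary 1 and Theorem 5.3

A whitened encoder is an isometry $F_i:\mathbb R^p\to\mathcal H_i$. For any bounded $X$, the polar decomposition and Cauchy–Schwarz give
$$\|F_i^*XF_j\|_*\le\tfrac12\operatorname{tr}F_i^*(XX^*)^{1/2}F_i+\tfrac12\operatorname{tr}F_j^*(X^*X)^{1/2}F_j.\tag{18}$$

*Proof of Corollary 1.* Write $\mathcal C_{ij}=\mathcal C^0_{ij}+\mathcal D_{ij}$, where $\mathcal C_{ij}^0$ is the block-diagonal part and $\|\mathcal D_{ij}\|\le\eta$.

In part 1, the leading $p$ singular vectors of $\mathcal C^0_{12}$ are the linear canonical variates. Also $\sigma_p(\mathcal C_{12})\ge t_{12,p}$ and $\sigma_{p+1}(\mathcal C_{12})\le t_{12,p}-\Delta+2\eta$. By (18), maximizers exist and span the leading singular subspaces of $\mathcal C_{12}$. Wedin's bound applies with $g=\Delta/2$.

In part 2, let $S_i=\|\sin\Theta(\operatorname{span}h_i,\mathcal L_i)\|_F$. By (18) and (4),
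$$\|F_i^*\mathcal C_{ij}^0F_j\|_*\le\|R_{ij}\|_*-\tfrac\Delta4(S_i^2+S_j^2).$$
Since $\mathcal D_{ij}$ is off-diagonal, $\|F_i^*\mathcal D_{ij}F_j\|_*\le\eta\sqrt p\,(S_i+S_j)$. Summing over pairs gives $\frac\Delta4\sum_iS_i^2\le\eta\sqrt p\sum_iS_i$. Cauchy–Schwarz finishes the proof. ∎

*Proof of Theorem 5.3.* Identify $\mathcal H_1$ with $\mathcal H_2$, so that $\mathcal C_{12}=T^*T$ is a positive contraction. By (18), a maximizing $F_1$ maximizes $\operatorname{tr}F_1^*\mathcal C_{12}F_1$. It therefore spans an invariant subspace.

Let $\eta$ be the sine of the largest angle between this subspace and $\mathcal L_1$. Their projections differ by $\eta$ in norm, and one of them commutes with $\mathcal C_{12}$. So the off-diagonal block of $\mathcal C_{12}$ has norm at most $2\eta$.

Let $Y=v\cdot s$ have variance one, and put $w=\Sigma v$. Then $\|w\cdot s\|\le1+L$ and $\mathcal C_{12}(w\cdot s)=w\cdot s-\mathbb E[w\cdot\epsilon\mid s]$. The projection of $w\cdot\epsilon$ onto $\mathcal L_1$ is $Y$. Therefore
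$$\|\mathbb E[w\cdot\epsilon\mid s]-Y\|\le2(1+L)\eta .$$

Test this against $\psi_{j-1}(Y)$, where $j\ge3$ and $\psi$ now denotes the Appell polynomials of $Y$. Gaussian integration by parts gives $\mathbb E[(w\cdot\epsilon)\psi_{j-1}(Y)]=(j-1)\mathbb E\psi_{j-2}(Y)=0$. The formal generating function $e^{\theta x}/\mathbb Ee^{\theta Y}$ gives $\mathbb E[Y\psi_{j-1}(Y)]=\operatorname{cum}_j(Y)$. The cumulants of $Y$ are bounded in absolute value by those of $\xi$, so $\|\psi_{j-1}(Y)\|$ is bounded. Hence, for some $c_j>0$ depending only on $\xi$, $L$ and $j$,
$$\eta\ge c_j\Big|\operatorname{cum}_j(\xi)\sum_k(v\cdot a_k)^j\Big| .$$

Some even cumulant of order $j\ge4$ is nonzero. Otherwise the difference of two independent copies of $\xi$ would be Gaussian, and Cramér's decomposition theorem would make $\xi$ Gaussian. Use this $j$, and take $v$ parallel to the longest column $a_k$. Then $v\cdot a_k\ge\delta/\sqrt{1+L}$, which proves the first claim. For the second, take $j=3$ and $v=1/\sqrt2$. ∎

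## H Proof of Theorem 5.4

Let $\Pi$, $Q$ and $W$ act diagonally on direct sums over views. For $\phi\in\bigoplus_iL^2(c,\epsilon_i)$, put $H=\sum_i\mathbb E[\Pi_i\phi_i\mid c]$ and $\mathcal T\phi=H-\mathbb EH$. Then $\mathcal M=\mathcal T\mathcal T^*$.

**Step 1: An operator that uses only low noise degrees.** Define
$$\mathcal I\big((F_k)_k\big)=\mathcal N^{-1}\sum_k(1-\mathbb E_k)F_k .$$
Since $\mathcal I\mathcal I^*=\mathcal N^{-1}$ on centered functions, $\|\mathcal I\|\le1$. Moreover, $\mathcal I$ sends $((1-\mathbb E_k)H)_k$ to $H-\mathbb EH$. Set
$$\beta=\sum_iA_i^\top\mathbb E[\epsilon_i\phi_i\mid c],\qquad\tau_k=\sum_i\mathbb E\big[\big((a_{ik}\cdot\epsilon_i)^2-|a_{ik}|^2\big)\phi_i\big],$$
$$\mathcal S\phi=\mathcal I\Big(\big(c_k\mathbb E_k\beta_k+\tfrac12\tau_k(c_k^2-1)\big)_k\Big).$$
Bessel's inequality and (7) give $\|\beta\|^2\le\Lambda\|\phi\|^2$ and $|\tau|^2\le2L\Lambda\|\phi\|^2$. With (6), this shows that $\|\mathcal S\|\le C\sqrt\Lambda$. By construction, $\mathcal S=\mathcal SQ$.

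We also have the exact identity $\mathcal SW=V\mathcal S^\gamma$. Indeed, $W$ commutes with each $\mathbb E_k$ and with $\mathcal N$, and it preserves $\tau$. The Hermite monomials in $z_k\mathbb E_k\beta_k^\gamma$ have exponent one in $z_k$, so $V$ and $W$ agree on them. Finally, $V(z_k^2-1)=c_k^2-1$.

**Step 2: $\|\mathcal T-\mathcal S\Pi\|\le C\delta\sqrt\Lambda$.** Let $\phi=\Pi\phi$. Then $H=\sum_iu_i(A_ic)$, $\beta=\nabla H$ and $\tau_k=\mathbb E\partial_k^2H$. Thus $\mathcal T\phi-\mathcal S\phi$ is the image under $\mathcal I$ of
$$\Big(\operatorname{Rem}_{3,k}H+\tfrac12(c_k^2-1)(\mathbb E_k\partial_k^2H-\mathbb E\partial_k^2H)\Big)_k .$$
By Lemma 4, its squared norm is at most $C\mathcal E_3(H)+C\mathcal E_1\big((\partial_k^2H)_k\big)$.

Let $\bar e_l$ be the sum over views of the terms $e_l$ in (2), so that $\sum_l\bar e_l=\|\phi\|^2$. By (7),
$$\mathcal E_3(H)\le L\Lambda\sum_{l\ge3}b^l\delta^{2l-4}\bar e_l\le C\delta^2\Lambda\|\phi\|^2 .$$

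For the other term, $\partial_{k'}^l\partial_k^2H$ pairs $(\nabla^{l+2}u_i)_i$ with $(a_{ik'}^{\otimes l}\otimes a_{ik}^{\otimes2})_i$. As $(k',k)$ varies, these vectors have Gram matrix
$$\sum_iG_i^{\circ l}\otimes G_i^{\circ2}\preceq L\delta^2\Big(\sum_iG_i^{\circ l}\Big)\otimes I .$$
Using (7) and $b\delta^2\le1/5$, we obtain
$$\mathcal E_1\big((\partial_k^2H)_k\big)\le L^2\Lambda\delta^2\sum_{l\ge1}(l+1)(l+2)\,b^l\delta^{2(l-2)_+}\bar e_{l+2}\le C\delta^2\Lambda\|\phi\|^2 .$$

**Step 3: Conclusion.** Apply Step 2, then Lemma 2, then Step 2 for the Gaussian prior. Since $\|V\|\le C$, each costs $C\delta\Lambda$:
$$\mathcal M\approx\mathcal S\Pi\mathcal S^*\approx\mathcal SW\Pi^\gamma W^*\mathcal S^*=V\mathcal S^\gamma\Pi^\gamma\mathcal S^{\gamma*}V^*\approx V\mathcal M^\gamma V^*.\qquad∎$$

## I Proofs of Corollaries 2 and 3

We may assume that $\Lambda\ge1$. On centered functions of $(c,\epsilon_1,\dots,\epsilon_N)$, put $\mathcal P=\sum_i\Pi_i$. Then $J_{\rm max}(y)=\operatorname{tr}\mathcal PP_y$, where $P_y$ projects onto $\operatorname{span}y$. The positive operator $\mathcal P$ vanishes on the orthogonal complement of the functions of the views. So a maximizer among functions of the views is also a maximizer on the whole space.

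We have $\mathcal P=\mathcal A\mathcal A^*$, where $\mathcal A(f_i)_i=\sum_if_i$ on $\bigoplus_i\mathcal H_i$. The residuals $f_i-T_if_i$ are mutually orthogonal, so $\|\mathcal A-\mathcal T\|\le1$ on this space. Section H gives $\|\mathcal T\|\le C\sqrt\Lambda$. Hence Theorem 5.4 implies
$$\|\mathcal P-V\mathcal M^\gamma V^*\|\le C\varepsilon\Lambda.\tag{19}$$

*Proof of Corollary 2.* The operator $\mathcal M^\gamma$ is compact, so the essential spectrum of $\mathcal P$ lies in $[0,C\varepsilon\Lambda]$. On $\operatorname{span}c$, the quadratic form of $\mathcal P$ is at least $\sum_iB_i\succeq\Delta\Lambda$. Thus maximizers exist.

The operator $\mathcal P_0=W\mathcal M^\gamma W^*$ equals $\sum_iB_i$ on $\operatorname{span}c$. On the orthogonal complement its norm is at most $\|\sum_iB_i\otimes B_i\|$. Let $\pi_2$ project onto the span of the $z_k^2-1$. Since $V-W=V\pi_2$,
$$\|V\mathcal M^\gamma V^*-\mathcal P_0\|_F^2\le C\Lambda\operatorname{tr}(\pi_2\mathcal M^\gamma\pi_2)=C\Lambda\sum_{i,k}(B_i)_{kk}^2\le C\delta^2\Lambda^2n .$$

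Let $\vartheta=\|\sin\Theta(\operatorname{span}y,\operatorname{span}c)\|_F$. The operator $P_y-P_c$ has rank at most $2n$ and Frobenius norm $\sqrt2\,\vartheta$. By (4) and (19),
$$0\le\operatorname{tr}\mathcal P(P_y-P_c)\le-\Delta\Lambda\vartheta^2+C\varepsilon\Lambda\sqrt n\,\vartheta .$$
The first bound follows, because $\min_U\mathbb E|y-Uc|^2\le2\vartheta^2$.

Let $U_0$ attain this minimum. For $U\in O(n)$, write $M=UU_0$. The function $\min\{x^4,\varepsilon_0^{-1/2}\}$ is $4\varepsilon_0^{-3/8}$-Lipschitz. By (6) and additivity of cumulants, unit linear forms in $c$ have eighth moments at most $C$. Therefore, uniformly in $U$, the contrast divided by $n$ is within $C\sqrt{\varepsilon_0}$ of
$$\frac1n\sum_k\Big|\sum_lM_{kl}^4\kappa_l\Big|\le\frac1n\sum_l|\kappa_l|\max_kM_{kl}^2 .$$
At $M=I$, both sides equal $\frac1n\sum_l|\kappa_l|$. So $M=\hat UU_0$ satisfies $\frac1n\sum_l(1-\max_kM_{kl}^2)\le C\sqrt{\varepsilon_0}/\kappa_0$.

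Entries with $M_{kl}^2>1/2$ lie in distinct rows and columns. Extend their positions and signs to a signed permutation $S$. Then $\|M-S\|_F^2\le8\sum_l(1-\max_kM_{kl}^2)$. Since $\kappa_0\le C$, the triangle inequality gives the second bound. ∎

*Proof of Corollary 3.* Zero third moment gives $V^*V=W^*W+(1+\kappa/2)\pi_2$. Hence $V\mathcal M^\gamma V^*$ equals $\lambda_1=t\ell$ on $\operatorname{span}c$. On the orthogonal complement its norm is at most $\max(1,1+\kappa/2)\,t^2\ell$.

Since $\sum_iB_i^2=t^2\ell I$, the function $|c|^2-n$ is an eigenfunction with eigenvalue $\lambda_2=(1+\kappa/2)t^2\ell$, unless it vanishes. We have $\lambda_2<\lambda_1$ exactly when $\sigma^2\kappa<2$. In that case the gap is proportional to $\Lambda=\sigma^2\ell$, and (19) with Wedin's bound gives the claim.

Now let $\sigma^2\kappa>2$. A maximizer spans a $\mathcal P$-invariant space $\mathcal Y$. For some $\lambda_*$, we have $\mathcal P\succeq\lambda_*$ on $\mathcal Y$ and $\mathcal P\preceq\lambda_*$ on $\mathcal Y^\perp$. There are two cases.

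- If $\lambda_*\ge(\lambda_1+\lambda_2)/2$, then (19) shows that every unit element of $\operatorname{span}c$ has projection at most $C\varepsilon$ on $\mathcal Y$.
- Otherwise, (19) shows that the normalized function $|c|^2-n$ is within $C\varepsilon$ of $\mathcal Y$. This function is orthogonal to $\operatorname{span}c$.

Both spaces have dimension $n$, so in either case $\cos\theta\le C\varepsilon$. ∎
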